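\documentclass[10pt,twocolumn]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of the Response Time Bound for Preemptive GEDF-H
on Heterogeneous Multiprocessors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
GEDF-H is a version of global earliest-deadline-first scheduling for
processors of different speeds. Tong and Liu gave an explicit bound on the
response times of implicit-deadline sporadic tasks under preemptive GEDF-H.
Their theorem has two hypotheses: total utilization is at most total speed,
and, for each processor speed, tasks with utilization above that speed do
not outnumber the faster processors. Their proof measures the lag of the
schedule behind an ideal fluid schedule and passes through three lemmas and
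several cases. This paper proves the same bound, with the same constants and
hypotheses, by counting work in a single interval. The idea is to prove by
induction that a sufficiently late job never waits. The proof uses no fluid
schedule, no lag, and no case analysis of how a job finishes.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many multicore chips combine fast and slow processors. In a soft real-time
system on such a chip, jobs may miss their deadlines, but their response
times must stay bounded. One would like to guarantee this even when the tasks
need the entire capacity of the platform.

Tong and Liu~\cite{TL} designed the scheduler GEDF-H for this purpose. It
selects jobs as global earliest-deadline-first (GEDF) scheduling does, and it
runs each job on a processor whose speed is at least the utilization of the
job's task. Their main result, Theorem~1 of~\cite{TL}, concerns preemptive
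GEDF-H and implicit-deadline sporadic tasks that meet the two capacity
conditions (\ref{eq:count}) and (\ref{eq:total}) below. It bounds the
response time of a task of period $p_i$ by $x+2p_i$, for an explicit $x$.
We give a simpler proof of that theorem.

\paragraph{Key observation.}
The induction in~\cite{TL} is on the statement that every job
\emph{finishes} by a certain time. It is easier to prove the stronger
statement that every job \emph{stops waiting} by a certain time, which we
call its cutoff. As an induction hypothesis, this directly limits the backlog
of a task, because a job past its cutoff runs at least as fast as its task
generates work. As a goal, it can fail in only one way: higher-priority jobs
fill all processors at some instant at or after the cutoff. There is too
little higher-priority work for that to happen. We never have to ask how much
of the job under analysis has been executed.

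\paragraph{Overview of related work.}
Devi and Anderson~\cite{DA} proved that GEDF has bounded tardiness on $m$
identical processors that are not overloaded. Their method bounds the total
lag behind a fluid schedule at a job's deadline and then converts that bound
into a completion time. The analysis in~\cite{TL} adapts this method, and we
know of no other route to the GEDF-H bound. We keep two ideas
from~\cite{DA}: induction on job priority, and going back to the last time
at which fewer than $m$ tasks had relevant work pending. Counting work in a
window into which at most $m-1$ tasks carry work is also familiar from
Baruah's hard real-time analysis~\cite{Baruah}. The system of per-task
inequalities in our Lemma~\ref{lem:wait} is modeled on the compliant vectors
of Erickson, Devi and Baruah~\cite{EDB}. A cutoff plays the part that a
latest start time plays in the usual analysis of non-preemptive scheduling.

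Yang and Anderson~\cite{YA} later proved bounded tardiness for every feasible
implicit-deadline system on processors of different speeds, and Tang, Voronov
and Anderson~\cite{TVA} improved their bounds. These lag-based results
concern the preemptive version of GEDF in which earlier deadlines receive
faster processors. GEDF-H need not follow that rule, so they do not yield the
theorem considered here.

\paragraph{Contribution.}
The algorithm and the bound are due to Tong and Liu; our contribution is the
proof. One lemma about waiting, followed by a substitution, replaces the
processor share schedule, the job, task and total lags, and Lemmas~1--3
of~\cite{TL}. In particular, the three-case argument that converts lag into
a completion time disappears. The proof also justifies the exact constant in
the theorem, which is sharper than the estimate displayed in the original
proof (see the remark after Theorem~\ref{thm:main}). We do not treat the
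separate non-preemptive bound sketched in the appendix of~\cite{TL}.

\paragraph{Organization.}
Sec.~\ref{sec:model} fixes the model, and Sec.~\ref{sec:alg} recalls GEDF-H.
Sec.~\ref{sec:analysis} contains the proof. Sec.~\ref{sec:conclusion}
concludes.

\section{System Model}
\label{sec:model}

We use the model of~\cite{TL}. There are $m\ge 1$ processors with speeds
$s_1\ge\dots\ge s_m=1$ and total speed $R_{sum}=\sum_k s_k$. A processor of
speed $s$ performs $s$ units of work per unit of time.

There are $n$ sporadic tasks $\tau_1,\dots,\tau_n$. Task $\tau_i$ releases
jobs at nonnegative times that are at least $p_i>0$ apart. Each of its jobs
needs a positive amount of work, at most $e_i$. Deadlines are implicit: a job
released at $r$ has deadline $r+p_i$. Write $u_i=e_i/p_i$,
$U_{sum}=\sum_i u_i$ and $p_{min}=\min_i p_i$.

A job is \emph{pending} from its release up to, but not including, its
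completion. The length of this interval is its \emph{response time}. The
oldest pending job of each task is \emph{enabled}. Only enabled jobs may
execute, each on one processor at a time. A job \emph{waits} at time $t$ if
it is pending but not executing at $t$. Earlier deadlines have higher
priority, with ties broken by task index. Thus each job has only finitely
many jobs of higher priority.

We assume throughout that, for every processor speed $\alpha$,
\begin{equation}
\label{eq:count}
|\{i: u_i>\alpha\}|\le|\{k: s_k>\alpha\}|,
\end{equation}
and that
\begin{equation}
\label{eq:total}
U_{sum}\le R_{sum}.
\end{equation}
These are the hypotheses of~\cite{TL}. For $\alpha<s_1$,
(\ref{eq:count}) is Eq.~(1) of that paper. For $\alpha=s_1$, it is the
requirement that no utilization exceed the largest speed.

Let $v_i$ be the smallest processor speed that is at least $u_i$. Then
\begin{equation}
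\label{eq:v}
\max(1,u_i)\le v_i\le R_{sum}.
\end{equation}

\section{The GEDF-H Scheduling Algorithm}
\label{sec:alg}

Preemptive GEDF-H updates its assignment whenever a job is released or
completes. We use only its two defining properties.

\begin{description}
\item[(P0)] An executing job of $\tau_i$ runs at speed at least $v_i$.
\item[(P1)] At every instant, the $m$ enabled jobs of highest priority
execute, or all enabled jobs if there are fewer than $m$.
\end{description}

\paragraph{GEDF-H description.}
For completeness, we recall how (P0) is maintained. A newly selected job of
$\tau_i$ takes a free processor of speed at least $v_i$ if there is one.
Otherwise, let $\alpha$ be the largest speed below $v_i$. All processors
faster than $\alpha$ are occupied by other tasks, and $u_i>\alpha$. By
(\ref{eq:count}), one of these tasks has utilization at most $\alpha$. The
new job takes that task's processor, and the displaced job is placed by the
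same rule. Utilizations decrease along this chain, so it ends.
(In~\cite{TL} the displaced job is simply sent to a free processor. With
three or more speeds, the rule must be read recursively, as here, to give the
property (P0) stated there.)

\section{Schedulability Analysis for GEDF-H}
\label{sec:analysis}

The analysis has two steps.
\begin{enumerate}
\item Give a condition under which no job waits once its cutoff is reached
(Lemma~\ref{lem:wait} in Sec.~\ref{sec:wait}).
\item Choose cutoffs that meet this condition (Theorem~\ref{thm:main} in
Sec.~\ref{sec:x}).
\end{enumerate}

\begin{definition}
\label{def:cutoff}
Let $q=\min(n,m-1)$, and let $y_1,\dots,y_n\ge0$. The \emph{cutoff} of a job
of $\tau_i$ with deadline $d$ is $d+y_i$. Let $C$ be the sum of the $q$
largest of the numbers $e_l+u_ly_l$.
\end{definition}

By (P0), a job of $\tau_i$ with deadline $d$ that never waits at or after its
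cutoff completes by time
\begin{equation}
\label{eq:finish}
d+y_i+e_i/v_i\le d+y_i+p_i.
\end{equation}

\subsection{Waiting Bound}
\label{sec:wait}

\begin{lemma}
\label{lem:wait}
If $R_{sum}\,y_i+u_i\,p_{min}\ge C$ for every $i$, then no job waits at or
after its cutoff.
\end{lemma}

\begin{proof}
Suppose otherwise, and let $J$ be the offending job of highest priority. Say
that $J$ belongs to $\tau_i$, has deadline $d$, and waits at time
$t\ge d+y_i$. Let $H$ be the set of jobs of strictly higher priority than
$J$. By the choice of $J$:
\begin{description}
\item[(A)] No job in $H$ waits at or after its cutoff.
\end{description}

\emph{The interval.}
Call an instant \emph{full} if at least $m$ tasks have a pending job in $H$.
The enabled jobs of these tasks are then in $H$ too, so by (P1) all
processors execute jobs in $H$.

The earlier jobs of $\tau_i$ have deadlines at most $d-p_i$. By (A) and
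(\ref{eq:finish}), they complete by $d+y_i\le t$. So $J$ is enabled at $t$,
and since it waits, $t$ is full by (P1).

Let $t_0$ be the earliest time such that every instant of $[t_0,t]$ is full.
It exists because $H$ is finite and each job is pending on a left-closed,
right-open interval. Let $\theta$ be the set of tasks with a job in $H$ that
is released before $t_0$ and is still pending at $t_0$. The instants just
before $t_0$ are not full, so $|\theta|\le q$. As $t_0$ is full, some job in
$H$ is released at $t_0$. Its deadline is at most $d$, so
$t_0\le d-p_{min}$.

\emph{The work.}
Let $W$ be the work of the jobs in $H$, released or not, that remains at
$t_0$. All processors execute this work throughout $[t_0,t)$, and some of it
is left at $t$. Hence
\begin{equation}
\label{eq:lower}
W>R_{sum}(t-t_0).
\end{equation}

To bound $W$ from above, put $D_i=d-p_{min}$, and $D_l=d$ for $l\ne i$. For
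every $l$ we have $D_l\ge t_0$, and the jobs of $\tau_l$ in $H$ have
deadlines at most $D_l$. For any $a\le D_l$, at most $(D_l-a)/p_l$ of these
jobs are released at or after $a$, and they need at most $u_l(D_l-a)$ work.
Thus a task $\tau_l\notin\theta$ contributes at most $u_l(D_l-t_0)$ to $W$.

For $\tau_l\in\theta$, let $d'\le D_l$ be the deadline of its oldest pending
job at $t_0$. The remaining work of that job is at most
\[
e_l+u_l(d'+y_l-t_0).
\]
Indeed, this expression is at least $e_l$ if $t_0\le d'+y_l$. Otherwise, by
(A) and (P0), the job has run at speed at least $u_l$ throughout
$[d'+y_l,t_0)$. The later jobs of $\tau_l$ in $H$ are released at or after
$d'$ and add at most $u_l(D_l-d')$. So $\tau_l$ contributes at most
$u_l(D_l-t_0)+e_l+u_ly_l$.

Summing over all tasks gives
\begin{equation}
\label{eq:upper}
W\le U_{sum}(d-t_0)-u_i\,p_{min}+C.
\end{equation}
By (\ref{eq:total}), (\ref{eq:lower}) and (\ref{eq:upper}), we have
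$R_{sum}(t-d)+u_i\,p_{min}<C$. Since $t-d\ge y_i$, this contradicts the
hypothesis.
\end{proof}

\subsection{Determining $x$}
\label{sec:x}

The following constants are those of Definition~9 of~\cite{TL}, with the
pairing of tasks and fastest processors written out. That definition has
$q=m-1$; we also allow $n<m-1$.

\begin{definition}
\label{def:UE}
Let $\overline U_{m-1}$ be the sum of the $q$ largest utilizations. Let
$\overline E$ be the maximum, over distinct task indices $l_1,\dots,l_q$, of
\[
\sum_{k=1}^{q}\Bigl(e_{l_k}+u_{l_k}\Bigl(p_{l_k}-\frac{e_{l_k}}{s_k}\Bigr)\Bigr).
\]
\end{definition}

If any $q$ tasks are listed as $\tau_{l_1},\dots,\tau_{l_q}$ in order of
nonincreasing utilization, then
\begin{equation}
\label{eq:match}
u_{l_k}\le v_{l_k}\le s_k\qquad(1\le k\le q).
\end{equation}
For if $u_{l_k}>s_k$, then at least $k$ utilizations but at most $k-1$ speeds
exceed $s_k$, contrary to (\ref{eq:count}). In particular,
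$\overline U_{m-1}\le s_1+\dots+s_q<R_{sum}$, so we may define, as
in~\cite{TL},
\begin{equation}
\label{eq:x}
x=\max\Bigl(0,\ \frac{\overline E-p_{min}}{R_{sum}-\overline U_{m-1}}\Bigr).
\end{equation}

\begin{theorem}[Theorem~1 of \cite{TL}]
\label{thm:main}
Let an implicit-deadline sporadic task system satisfy (\ref{eq:count}) and
(\ref{eq:total}), and let $x$ be given by (\ref{eq:x}). Under preemptive
GEDF-H, every job of every task $\tau_i$ has response time at most $x+2p_i$.
\end{theorem}

\begin{proof}
Take
\[
y_i=x+p_i-\frac{e_i}{v_i}=x+\frac{(v_i-u_i)\,p_i}{v_i}\ge 0.
\]
Then $e_l+u_ly_l=u_lx+e_l+u_l(p_l-e_l/v_l)$. Applying (\ref{eq:match}) to the
$q$ tasks that define $C$, and then using (\ref{eq:x}), we get
\[
C\le\overline U_{m-1}\,x+\overline E\le R_{sum}\,x+p_{min}.
\]
On the other hand, by (\ref{eq:v}),
\begin{align*}
&R_{sum}\,y_i+u_i\,p_{min}\\
&\qquad\ge R_{sum}\,x+(v_i-u_i)\,p_{min}+u_i\,p_{min}\\
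&\qquad\ge R_{sum}\,x+p_{min}.
\end{align*}
So Lemma~\ref{lem:wait} applies. By (\ref{eq:finish}), a job of $\tau_i$ with
deadline $d$ completes by $d+y_i+e_i/v_i=d+x+p_i$. It was released at
$d-p_i$.
\end{proof}

\paragraph{Remark.}
A hypothesis about completion times alone must allow for a job catching up on
the fastest processor. Accordingly, Lemma~2 of~\cite{TL} and the sum
displayed in its Lemma~3 have $s_1$ in every denominator. That sum can exceed
$\overline E$ when $s_{m-1}<s_1$. With cutoffs, the denominators are the
slowest permitted speeds $v_l$, and (\ref{eq:match}) gives $\overline E$
itself. The version of the theorem with $s_1$ in every denominator also
follows, since its $x$ is at least as large.

\section{Conclusion}
\label{sec:conclusion}

We have reproved Tong and Liu's response time bound for preemptive GEDF-H
under its original hypotheses. Once the induction is on waiting rather than
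on completion, it suffices to compare supply and demand in one interval. The
argument uses the scheduler only through (P0) and (P1). Under the same
hypotheses, the bound therefore holds for every processor selection rule
that maintains those two properties.

\end{document}
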